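\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Et}{\widetilde{\mathsf{E}}}
\newcommand{\err}{\mathsf{Err}(\psi,\psi')}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Wc}{\mathcal{W}}

\title{Uniform Hypergraph Partitioning:\\ The Power and the Limits of Iterative Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In higher order clustering, the edge weights of an $m$-uniform hypergraph are computed one at a time, and most turn out to be negligible. Ghoshdastidar and Dukkipati (JMLR, 2017) described this situation by a planted model with $n$ vertices and mean weights of order $\alpha$. Two of the questions they left open are:
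\\(i) How many weights must be evaluated to recover the partition?
\\(ii) What can be done when the classes differ in the tensor, but not in the matrix obtained by collapsing it?

We study both for a fixed number of classes and $\alpha=n^{-a}$, $a<m/2$. For $m=3,4$, we give a polynomial time iterative sampler that is weakly consistent for every identifiable model using any budget of $\omega(n/\alpha)$ weights. This is optimal among all algorithms. For $m\ge5$, we show that $n^{\lceil m/2\rceil/2}/\alpha$ weights suffice. We then prove sum-of-squares and low-degree lower bounds against iterative samplers, which match this exponent as $a\to m/2$. In the same sense, every design fixed in advance needs about $\alpha^{-2}$ weights, which approaches $n^{m/2}/\alpha$. Thus iteration takes roughly a square root of the computational barrier, and removes it at all these densities exactly when $m\le4$.
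\end{abstract}

\section{Introduction}

Many clustering problems cannot be expressed through pairwise similarities. To group points by the subspaces that contain them, for instance, one must score triples or larger tuples. This leads to partitioning a weighted $m$-uniform hypergraph \citep{Gov05,Aga05}. The hypergraph is not part of the input. Each of its $\binom nm$ weights costs a computation, and nearly all are close to zero. Successful methods therefore evaluate a small sample of edges, and use the outcome to choose the next sample \citep{CL09}.

\citet{GD17} analysed edge sampling in a planted model with mean weights of order $\alpha$. Their algorithm, TTM, collapses the adjacency tensor to a matrix. If this matrix reflects the partition and the number of classes is fixed, then about $n(\ln n)^2/\alpha$ uniformly sampled edges are enough. They asked for the minimum sample size over all algorithms. They also asked how to handle models in which one knows only that different classes have different slices in the model tensor.

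These two questions are linked. When the collapsed matrix is informative, uniform sampling is already close to $1/\alpha$ evaluations per vertex, and iteration has little to add. When it is not, the model includes noisy $m$-XOR. There, efficient algorithms are believed to need about $n^{m/2}$ random equations, or $n^{m/2}/\alpha$ uniform evaluations. We ask how much of this cost can be avoided by choosing the edges.

\subsection{Contributions in this Paper}

Let $N$ be the number of evaluated weights. We measure it through $\alpha N$, which is the order of the total weight that the sampler finds. Throughout, $\alpha=n^{-a}$ with $0\le a<m/2$.

Our first contribution is an iterative sampler, presented in Section~\ref{sec_algo} and analysed in Theorem~\ref{thm_upper}. It works whenever the slices are distinct, does not know the model tensor, and assumes nothing about the weights beyond independence, boundedness and their means. For $m=3,4$, it is weakly consistent as soon as $\alpha N/n\to\infty$. No algorithm can do better, whatever its running time.

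The second contribution is a lower bound against iterative sampling (Theorem~\ref{thm_lower}). It is an unconditional statement about the sub-hypergraphs that a sampler can find. It implies that sum-of-squares relaxations of degree $n^{\Omega(1)}$ fail on the sample, and it gives a similar conclusion for polynomials. For the hardest densities, $a\to m/2$, the upper and lower bounds meet at the following exponents of $n$ in $\alpha N$.
\begin{center}
\begin{tabular}{|l|ccccc|c|}
\hline
Edge size $m$ & 3&4&5&6&8& general\\
\hline
Edges fixed in advance & $3/2$&$2$&$5/2$&$3$&$4$&$m/2$\\
Iterative sampling & $1$&$1$&$3/2$&$3/2$&$2$&$\lceil m/2\rceil/2$\\
\hline
\end{tabular}
\end{center}

Finally, the bounds cover all intermediate densities (Corollary~\ref{cor_compare}). For edges fixed in advance, the exponent is exactly $\max\{1,a\}$. For iterative sampling, we determine it up to a factor $1+O((a+1)/m)$. In particular, a fixed design reaches the exponent $1$ only for $a\le1$, whereas for large $m$ iteration reaches it up to $a=(2+o(1))\sqrt m$.

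The main theorems are proved through a series of lemmas, whose proofs are in the appendix.

\subsection{Notations}

We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral (or Euclidean) and Frobenius norms. The phrase \emph{with high probability} (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$. Symmetric difference is denoted by $\oplus$. The \emph{boundary} of a set $C$ of edges is $\partial C=\bigoplus_{e\in C}e$, the set of vertices of odd degree in $C$. A non-empty $C$ with $\partial C=\emptyset$ is an \emph{even cover}. For a vector of signs $\sigma$ and an index set $T$, we write $\sigma_T=\prod_{i\in T}\sigma_i$.

\section{Formal Description of the Problem}
\label{sec_model}

We use the model of \citet{GD17}. Fix $m\ge3$, $k\ge2$, a probability vector $\pi$ on $[k]$ with positive entries, and a symmetric tensor $\Bb:[k]^m\to[0,1]$. The vertices $\Vc=[n]$ carry hidden labels $\psi_i\in[k]$, and the class proportions tend to $\pi$. For a tuple $x$ of vertices, $\psi_x$ is its pattern of labels. For a pattern $\cb$, we write $\pi(\cb)=\prod_l\pi(c_l)$. Every $m$-subset $e$ has a weight $w_e\in[0,1]$. The weights are independent, and
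\[
\E w_e=\alpha\,\Bb(\psi_e),\qquad \alpha=n^{-a},\qquad 0\le a<m/2 .
\]
We call $\Bb$ \emph{identifiable} if its $k$ slices $\Bb(c,\cdot)$ are distinct. This is necessary for recovery when the weights are Bernoulli. The error $\err$ of an estimate $\psi'$ is the number of mis-clustered vertices, minimised over permutations of the labels. Weak consistency means that $\err=o(n)$ w.h.p. An algorithm knows $m$, $k$ and $a$.

A \emph{sampler} works in rounds. In each round it chooses a set of edges, as an arbitrary randomised function of the weights seen so far, and evaluates them. One-round samplers include all sampling distributions and structured designs that do not depend on the weights.

Our lower bounds use the following instance, which we call the \emph{parity model}. The two classes are given by independent uniform signs $\sigma_i$. Each edge is \emph{active} independently with probability $\alpha$. Inactive edges have weight $0$. An active edge has a sign $y_e$, which independently equals $\sigma_e$ with probability $3/4$, and it has weight $(3+y_e)/4$. Thus $\E w_e=\alpha(6+\sigma_e)/8$, and the model is identifiable. Averaging its tensor over any one mode gives a constant, so collapsing destroys the signal. For $a>m/2$, this model is conjectured to be hard even when all weights are known, which explains our range of $a$.

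The results are stated in terms of two exponents. Put $r=\lceil m/2\rceil$ and, with $b$ ranging over integers,
\begin{equation}
\mu_-=\max_{1\le b\le a+1}\frac{a+1-b}{\frac{m+2}{b}-2},\qquad
\nu=\max_{1\le b\le a+1}\frac{a+1-b}{\left\lfloor\frac{m+1}{b}\right\rfloor-2},\qquad
\mu_+=\min\left\{\frac{ar}{m},\,\nu\right\}.
\label{eq_exponents}
\end{equation}
The formula for $\nu$ applies when $a\le(m-2)/3$, in which case its denominators are positive. Otherwise we set $\nu=\infty$.

\subsection{A Look at Earlier Approaches}

Under uniform sampling, unfolding the tensor succeeds with about $n^{m/2}$ informative entries \citep{FPV15,FP16,MS18}. Our spectral step, a Gram matrix with its diagonal deleted, comes from these works. For noisy XOR, there are matching lower bounds against sum-of-squares relaxations \citep{Gri01,Sch08}, and against polynomials in the signs whose coefficients may depend on the hypergraph \citep{SH26}. We use the same two notions of hardness. The barrier is computational, since maximum likelihood succeeds with $O(n\ln n)$ equations \citep{ALS19}. All these results concern uniformly random edges.

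In tensor completion, a nearly linear number of entries suffices under adaptive sampling \citep{KS13}, and even under the non-adaptive wedge sampling of \citet{LMSZ26}. These designs rely on individual entries being informative. In the parity model, a wedge has two non-zero entries only with probability $\alpha^2$. Theorem~\ref{thm_lower} shows that every one-round design meets a barrier at $N\approx\alpha^{-2}$.

For graphs, adaptive sampling was studied by \citet{YP14}, \citet{MS17} and \citet{BMOT26}. We follow the usual practice in this area of clustering a small seed set and then comparing the other vertices with it. \citet{MVW24} proved low-degree lower bounds for planted clique under arbitrary non-adaptive queries, and asked what happens with adaptive ones. The cost of finding a given subgraph in a random graph by adaptive queries was studied by \citet{CFGH19} and \citet{ABHM21}. Our lower bound is of this type, but it has to exclude all even covers up to polynomial size.

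The closest precursor of our sampler is due to \citet{GHOS25}. For even $m$ and an explicitly given XOR instance, they find even covers by random walks on a Kikuchi graph, and save a square root in running time through the birthday paradox. The simplest of our iterative plans applies this idea to the choice of edges. Our other plans resemble the list-merging trees of \citet{Wag02}. What we add is recovery for an arbitrary unknown tensor, and a converse showing that the square root is all that can be gained.

\section{Iterative Sampling with Pools}
\label{sec_algo}

Consider first $m=4$ and $\alpha=n^{-2+\eta}$. Fix a pair of vertices and evaluate all edges that contain it. The significant edges yield a \emph{pool} of about $n^\eta$ new pairs. Repeating this from every pair in the pool gives $n^{2\eta}$ pairs, and so on. No label is known, but after any bounded number of steps the label patterns in the pool are still biased. Once the pool has more than $n$ pairs, it is an ordinary planted graph and can be clustered. Only about $n$ significant edges have been found, in place of $n^2$. Working inside vertex sets slightly smaller than $n$ brings this number below $n$.

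The general version is organised by a \emph{plan}. This consists of a number $\tau\in(0,1)$ with $(m-1)\tau>a$, and a finite rooted tree of \emph{stages}. Write $v'\prec v$ if $v'$ is a child of $v$. Stage $v$ has an arity $j_v\ge1$ and an exponent $\kappa_v>0$. It will produce about $n^{\kappa_v}$ tuples of length $j_v$. We require
\begin{equation}
j_v+\sum_{v'\prec v}j_{v'}\le m,\qquad
\kappa_v<\tau j_v,\qquad
\kappa_v<\tau j_v-a+\sum_{v'\prec v}\kappa_{v'} .
\label{eq_plan}
\end{equation}
The top stage must also satisfy $j_v\ge2$ and $\kappa_v>\tau j_v/2$. The \emph{cost} of the plan is $\max_v\kappa_v$.

\medskip\noindent\textbf{Algorithm Pool.} The input is a plan and a parameter $h$. Put $s=(m-1)\lceil n^\tau\rceil$ and $J=\lceil\ln n\rceil$.
\begin{enumerate}
\item For each of $J$ repetitions and each stage $v$, draw $j_v$ \emph{blocks} of $s$ vertices, and a tuple $z_v$ of $m-j_v-\sum_{v'\prec v}j_{v'}$ \emph{anchor} vertices. These are uniformly random and pairwise disjoint, except that the first block of the top stage is the same set $S$ in all repetitions. Let $\Yc_v$ be the Cartesian product of the blocks of $v$.

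\item In each repetition, build pools $P_v\subseteq\Yc_v$ from the leaves upwards. Select each pair $(x,y)$ with $x\in\prod_{v'\prec v}P_{v'}$ and $y\in\Yc_v$ independently with probability
\[
p_v=\frac{n^{\kappa_v}}{\alpha s^{j_v}\prod_{v'\prec v}n^{\kappa_{v'}}}.
\]
(At a leaf, $x$ is empty.) Evaluate the edge $e=(x,z_v,y)$ and \emph{accept} it with probability $w_e$. Let $P_v$ be the set of $y$ that occur in an accepted edge.

\item Let $j,\kappa$ belong to the top stage, and put $\Delta=n^{2\kappa}/s^j$. Write each of the $J$ top pools as a $0/1$ matrix of size $s\times s^{j-1}$, with rows indexed by $S$. Summing over all columns $\phi$ of these matrices, form
\[
W=\frac1{J\Delta}\sum_\phi\left(\phi\phi^T-\mathrm{diag}(\phi)\right).
\]
Run $k$-means on the rows of the best rank-$k$ approximation $\widehat W$ of $W$. This gives labels $\widehat\psi$ on $S$.

\item Split $S$ at random into equal parts $S_1,\dots,S_{m-1}$. For each $i\in\Vc$, select each $x\in S_1\times\dots\times S_{m-1}$ that does not contain $i$ independently with probability $h/(\alpha|S_1|^{m-1})$. Compute
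\[
Y_i(\cb)=\frac1h\sum_{x\text{ selected for }i:\ \widehat\psi_x=\cb}w_{(i,x)},\qquad \cb\in[k]^{m-1}.
\]
Run $k$-means on $Y_1,\dots,Y_n$, and output the resulting partition $\psi'$.
\end{enumerate}

By the conditions on a plan, all selection probabilities are at most one for large $n$, provided $h=n^{o(1)}$. By $k$-means we mean any constant factor approximation, followed by assignment to the nearest centre. Trying all $k$-tuples of data points as centres is one such method, so the running time is polynomial. The edges in Step~4 are selected without reference to any weight. Hence the number of rounds is the number of levels of the plan.

\section{Consistency of Algorithm Pool}

\begin{theorem}
\label{thm_upper}
Let $\Bb$ be identifiable, let $\mu\ge1$ satisfy $\mu>\mu_+$, and let $h\to\infty$ with $h\le(\ln n)^2$. There is a plan, depending only on $m,a,\mu$, for which Algorithm Pool satisfies, w.h.p.,
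\[
\alpha N\le 2hn+n^\mu\qquad\text{and}\qquad \err\le ne^{-c_0h}.
\]
Here $c_0>0$ depends only on $\Bb$ and $\pi$. If $\mu>a$, there is such a plan with one round.
\end{theorem}

The algorithm is thus weakly consistent however slowly $h$ grows. It recovers the partition exactly when $h$ is a large multiple of $\ln n$. Since $\mu_+<r/2$, one may always take $\mu=r/2$.

\subsection{A Special Case}

For $m=3,4$ we have $r/2=1$, and the term $2hn$ dominates. This term cannot be avoided.

\begin{proposition}
\label{prop_info}
There are $c_1,C_1>0$, depending only on $m$, with the following property. In the parity model, if $1\le h\le c_1\ln n$, then every sampler with $\alpha N\le hn$ and every estimator satisfy $\err\ge ne^{-C_1h}$ w.h.p.
\end{proposition}

Together with Theorem~\ref{thm_upper} at $\mu=1$, this answers both questions for triples and quadruples.

\begin{corollary}
Let $m\in\{3,4\}$ and $0\le a<m/2$, or more generally let $\mu_+<1$. Weak consistency over all identifiable models is possible if and only if $\alpha N/n\to\infty$. Exact recovery takes $N=\Theta(n\ln n/\alpha)$ in the worst case, with constants depending on the model. Both are achieved in polynomial time and a bounded number of rounds.
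\end{corollary}

\subsection{Proof of Theorem~\ref{thm_upper}}

We choose a plan, describe its pools, show that they still separate the classes, and then analyse the two clustering steps.

\begin{lemma}
\label{lem_plans}
If $\mu\ge1$ and $\mu>\mu_+$, there is a plan of cost less than $\mu$. If $\mu>a$, there is one with a single stage.
\end{lemma}

Given the labels of the anchors in a repetition, define $F_v:[k]^{j_v}\to[0,1]$ recursively by
\begin{equation}
F_v(\cb)=\sum_{\xb=(\xb_{v'})_{v'\prec v}}\Bb(\xb,\psi_{z_v},\cb)\prod_{v'\prec v}\pi(\xb_{v'})F_{v'}(\xb_{v'}).
\label{eq_F}
\end{equation}

\begin{lemma}
\label{lem_pools}
For any $\Bb$ and any plan of cost less than $\mu$, the following hold w.h.p., uniformly over repetitions and stages.
\begin{enumerate}
\item[(a)] Given the blocks, the anchors and the pools below $v$, the events $\{y\in P_v\}$ are independent, with probabilities $n^{\kappa_v}s^{-j_v}(F_v(\psi_y)+o(1))$. They are also independent across repetitions.
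\item[(b)] The pool $P_v$ has $n^{\kappa_v}(\pi(\cb)F_v(\cb)+o(1))$ tuples of each pattern $\cb$.
\item[(c)] Step~2 evaluates at most $n^\mu/\alpha$ weights in total.
\end{enumerate}
\end{lemma}

A particular $F_v$ may well be constant. The next lemma shows that, taken over all labellings of the anchors, these functions lose nothing. Let $\Wc_j$ be the span of the functions $\Bb(\xb,\cdot)$ on $[k]^j$, where $\xb\in[k]^{m-j}$.

\begin{lemma}
\label{lem_span}
As the labels of the anchors range over all values, the functions $F_v$ span $\Wc_{j_v}$. Consequently, if $\Bb$ is identifiable and $F$ belongs to the top stage, then the $k\times k$ matrix
\[
\Gamma(c,c')=\E\sum_{\cb\in[k]^{j-1}}\pi(\cb)F(c,\cb)F(c',\cb)
\]
has distinct rows. The expectation is over independent anchor labels with law $\pi$.
\end{lemma}

\begin{lemma}
\label{lem_gram}
Let $\overline W_{ii'}=\Gamma(\psi_i,\psi_{i'})/s$ for $i,i'\in S$. Then $\|W-\overline W\|_2=o(1)$ w.h.p.
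\end{lemma}

The last ingredient is a standard property of $k$-means \citep[compare][]{LR15}.

\begin{lemma}
\label{lem_kmeans}
Let $\theta_1,\dots,\theta_k$ have mutual distances at least a constant $\zeta>0$. Suppose each class holds a constant fraction of the points $x_i$, and the average of $\|x_i-\theta_{\psi_i}\|_2^2$ is $o(1)$. Then, up to a permutation, $k$-means labels correctly every $i$ with $\|x_i-\theta_{\psi_i}\|_2\le\zeta/3$.
\end{lemma}

We now prove the theorem. Since $\overline W$ has rank at most $k$, we have w.h.p.
\[
\|\widehat W-\overline W\|_F\le2\sqrt{2k}\,\|W-\overline W\|_2=o(1).
\]
By Lemma~\ref{lem_span}, the rows of $\sqrt s\,\overline W$ that belong to different classes are at distance $\Omega(1)$. Apply Lemma~\ref{lem_kmeans} to the rows of $\sqrt s\,\widehat W$. After a permutation of labels, $\widehat\psi$ is wrong on only $o(s)$ vertices. Also, w.h.p., each $S_l$ has class proportions $\pi+o(1)$. Condition on such an outcome of Steps~1--3 and of the split.

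Edges in Step~2 have at most one vertex in $S$, while edges in Step~4 have at least two. The latter weights are therefore unaffected by the conditioning. Each $hY_i(\cb)$ is a sum of independent $[0,1]$-valued variables with total mean at most $h$. Uniformly in $i$,
\[
\E Y_i=\theta_{\psi_i}+o(1),\qquad\text{where }\theta_c(\cb)=\pi(\cb)\Bb(c,\cb).
\]
The vectors $\theta_c$ are distinct by identifiability. Let $\zeta$ be their minimum distance. Each coordinate of $Y_i$ has variance at most $1/h$, so Lemma~\ref{lem_kmeans} applies w.h.p. By Bernstein's inequality, $\|Y_i-\theta_{\psi_i}\|_2>\zeta/3$ has probability at most $e^{-2c_0h}$, for some $c_0>0$ and large $n$. Markov's inequality now gives $\err\le ne^{-c_0h}$ w.h.p.

Finally, Step~4 evaluates at most $2hn/\alpha$ weights w.h.p., by the Chernoff bound. Lemmas~\ref{lem_plans} and~\ref{lem_pools}(c) account for Step~2. \qed

\section{Limits of Sampling Techniques}

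We now show that the term $n^\mu$ in Theorem~\ref{thm_upper} reflects a real obstruction. Consider the parity model, and let $G$ be the set of active edges that the sampler finds. A product of signs $y_C$ carries information about $\sigma_{\partial C}$. It is directly useful when $C$ is small and its boundary is empty or a pair. The next theorem says that a sampler with a small budget finds almost no such sets, whatever its computational power.

\begin{theorem}
\label{thm_lower}
Consider a sampler for the parity model with $\alpha N\le n^\mu$, where $\mu>0$. There are $\delta,c_2>0$, depending only on $m,a,\mu$, such that the following hold w.h.p.
\begin{enumerate}
\item[(a)] Suppose that $\mu<\mu_-$ and there are at most $c_2\ln n$ rounds, or that $\mu<a$ and there is one round. Put $D=n^\delta$. Then every $C\subseteq G$ with $|C|\le D$ satisfies
\begin{equation}
|\partial C|\ge |C|/\sqrt D,
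\label{eq_expand}
\end{equation}
and at most $2n$ of these sets have $|\partial C|=2$.
\item[(b)] Suppose that $\mu<\mu_-$, with no limit on the rounds. Put $D=c_2\ln n/\ln\ln n$. Then $G$ has no even cover of size at most $D$, and at most $2n$ sets of size at most $D$ have $|\partial C|=2$.
\end{enumerate}
\end{theorem}

\subsection{Consequences for Efficient Algorithms}

Maximum likelihood maximises $\sum_{e\in G}y_e\sigma_e$ over $\sigma\in\{\pm1\}^n$. Its sum-of-squares relaxation of degree $d$ maximises $\Et\sum_{e\in G} y_e\sigma_e$. Here $\Et$ ranges over linear functionals on polynomials of degree at most $d$ on the cube, with $\Et1=1$ and $\Et f^2\ge0$ whenever $\deg f\le d/2$. We call a sampler \emph{support-driven} if its choices depend only on which of the evaluated weights are non-zero.

\begin{corollary}
\label{cor_hard}
The following hold w.h.p.
\begin{enumerate}
\item[(i)] In case (a) of Theorem~\ref{thm_lower}, the relaxation of degree $\lfloor\sqrt D/3\rfloor$ has an optimal solution with $\Et\sigma_i\sigma_{i'}=0$ for all but $2n$ of the $\binom n2$ pairs.
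\item[(ii)] In either case, suppose the sampler is support-driven. Given $G$, any $D$ of the observed signs are independent and uniform. For all but $2n$ pairs, $\sigma_i\sigma_{i'}$ is uncorrelated with every polynomial of degree at most $D$ in the signs, even if its coefficients depend on $G$.
\end{enumerate}
\end{corollary}

These are lower bounds for two standard classes of methods. They are not unconditional bounds on running time.

\begin{remark}
In the parity model, Algorithm Pool can be run with a support-driven sampler. Use the same selection coins, but follow every active edge. This evaluates a superset of the edges needed, and Lemma~\ref{lem_pools} with $\Bb\equiv1$ gives the same budget.
\end{remark}

The next corollary compares the two theorems and yields the exponents quoted in the introduction.

\begin{corollary}
\label{cor_compare}
The exponents in~\eqref{eq_exponents} satisfy the following.
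\begin{enumerate}
\item[(i)] Both $\mu_-$ and $\mu_+$ tend to $\lceil m/2\rceil/2$ as $a\to m/2$. This limit exceeds $1$ exactly when $m\ge5$.
\item[(ii)] For all $m$ and $a$, $\mu_+\le(1+C(a+1)/m)\,\mu_-$ with an absolute constant $C$.
\item[(iii)] If $a\to\infty$ and $a=o(m)$, then both exponents equal $(1+o(1))a^2/(4m)$.
\end{enumerate}
\end{corollary}

\subsection{Proof of Theorem~\ref{thm_lower}}

A sampler may place its next edges wherever earlier ones have small boundaries. We therefore need a property of $G$ that holds around every vertex set and survives a round. Call $G$ \emph{$(D,\Lambda)$-thin} if, for every $T\subseteq\Vc$ and every $j\ge0$,
\[
\#\{C\subseteq G:\ |C|\le D,\ |T\oplus\partial C|=j\}\le\Lambda^j .
\]
The empty hypergraph is thin for every $\Lambda\ge1$.

Suppose $\mu<\mu_-$, and let $b$ attain the maximum in the definition of $\mu_-$. Choose $\gamma_0,\gamma_1$ with
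\[
\frac\mu b<\gamma_0<\gamma_1<\frac{a+1-b}{m+2-2b}<\frac12 .
\]
The last inequality is equivalent to $a<m/2$. Since $u+\gamma_1(m-2u)$ increases with $u$, there is $\varepsilon>0$ such that, for all $\Lambda\in[n^{\gamma_0},n^{\gamma_1}]$ and integers $0\le u\le m$,
\begin{equation}
n^\mu\Lambda^{-u}\le n^{-2\varepsilon}\quad\text{if }u\ge b,\qquad\qquad
\alpha n^u\Lambda^{m-2u}\le n^{-2\varepsilon}\quad\text{if }u<b.
\label{eq_two}
\end{equation}
These inequalities will be applied to an edge that adds $u$ vertices to a boundary. If $u$ is large, the budget limits the number of such edges. If $u$ is small, few such edges exist at all. Put $D_0=n^{\varepsilon/(2m)}$.

Consider a round that enlarges $G$ to $G'$. For a given $D$, let $X_{j,t}$ count the sets $C\subseteq G'$ with $|C|\le D$, $|\partial C|=j$ and exactly $t$ edges outside $G$.

\begin{lemma}
\label{lem_round}
Let $n$ be large and $1\le D\le D_0$. If $G$ is $(D,\Lambda)$-thin with $\Lambda\in[n^{\gamma_0},n^{\gamma_1}]$, then, conditionally on the past,
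\begin{equation}
\E X_{j,t}\le n^{-\varepsilon t}\Lambda^j\qquad\text{for all }j,t.
\label{eq_moment}
\end{equation}
For a first round and any $\mu<a$, the same bound holds with $\Lambda=\sqrt n$ and $\varepsilon=(a-\mu)/4$.
\end{lemma}

This controls only $T=\emptyset$, and there are too many sets $T$ for a union bound. The following deterministic lemma restores all of them.

\begin{lemma}
\label{lem_double}
Let $\Lambda\ge2$. Suppose $G'$ has no even cover of size at most $D$, and for every $j$ at most $2\Lambda^j$ sets $C\subseteq G'$ have $|C|\le D$ and $|\partial C|=j$. Then $G'$ is $(D/2,4\Lambda)$-thin.
\end{lemma}

We now prove part (a). Suppose first that $\mu<\mu_-$ and that there are $\rho\le c_2\ln n$ rounds. Choose $c_2$ so that
\[
4^\rho\le n^{\gamma_1-\gamma_0},\qquad 2^\rho\le D_0^{1/2},\qquad (1+m/\varepsilon)^\rho\le D_0^{1/4}.
\]
Let $G_l$ be the set of active edges found after $l$ rounds. We show by induction that $G_l$ is $(2^{-l}D_0,4^ln^{\gamma_0})$-thin. Apply Lemma~\ref{lem_round} in round $l$, with the parameters of $G_{l-1}$. By Markov's inequality, except with probability $O(D_0n^{-\varepsilon/2})$,
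\begin{equation}
X_{j,t}\le n^{-\varepsilon t/2}\Lambda^j\qquad\text{for all }j\ge0,\ t\ge1.
\label{eq_markov}
\end{equation}
For $t=0$ the same bound holds by thinness. Taking $j=0$ shows that there is no even cover within the size limit, and summing over $t$ gives at most $2\Lambda^j$ sets with boundary size $j$. Lemma~\ref{lem_double} completes the induction. The failure probabilities sum to $o(1)$.

Put $D=D_0^{1/2}$. The last round shows that at most $2\Lambda^2\le2n$ sets of size at most $D$ have boundary size two. Now let $C\subseteq G_\rho$ with $|C|\le D$. Let $t_l$ be the number of its edges found in round $l$, and let $j_l=|\partial(C\cap G_l)|$. In round $l$ we have $X_{j_l,t_l}\ge1$ and $\Lambda\le\sqrt n$, so \eqref{eq_markov} forces $t_l\le j_l/\varepsilon$. Hence $j_{l-1}\le j_l+mt_l\le(1+m/\varepsilon)j_l$, and
\[
|C|=\sum_lt_l\le\frac{j_\rho}{\varepsilon}\sum_{l=0}^{\rho-1}\Big(1+\frac m\varepsilon\Big)^l\le\Big(1+\frac m\varepsilon\Big)^\rho j_\rho\le\sqrt D\,|\partial C|.
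\]
This is~\eqref{eq_expand}. For one round and $\mu<a$, use the second statement of Lemma~\ref{lem_round} and the same argument with $\rho=1$.

For part (b), we use induction on the size of $C$ in place of the rounds.

\begin{lemma}
\label{lem_full}
Let $\Lambda=n^{\gamma_0}$ and $D\le\ln n$. For any number of rounds, w.h.p., for all $t\le D$ and all $j$, at most $(\ln n)^{4t}\Lambda^j$ sets $C\subseteq G$ have $|C|=t$ and $|\partial C|=j$.
\end{lemma}

Choose $c_2$ so that $D=c_2\ln n/\ln\ln n$ satisfies $(D+1)(\ln n)^{4D}\le\min\{n^\varepsilon,n^{1-2\gamma_0}\}$. The bound for $j=2$ follows. Call an evaluation \emph{closing} if its edge is the boundary of fewer than $D$ previously found active edges. We may assume that edges are evaluated one at a time and never twice. By the lemma, w.h.p. there are at most $n^\varepsilon\Lambda^m$ closing evaluations. The probability that one of the first $n^\varepsilon\Lambda^m$ of them is active is at most $\alpha n^\varepsilon\Lambda^m\le n^{-\varepsilon}$, by~\eqref{eq_two} with $u=0$. The last edge found in an even cover of size at most $D$ would be closing and active, so w.h.p. there is no such cover. \qed

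\section{Conclusion}

With a fixed number of classes, iterative sampling matters most for models whose signal disappears when the tensor is collapsed, and its benefit there is computational. For triples and quadruples, it makes the statistically optimal sample size attainable in polynomial time for every identifiable model. For larger edges a barrier remains, at roughly the square root of the one faced by fixed designs. We leave three questions open.

\vskip1ex\noindent{\it(i)} What is the exact exponent at intermediate densities?\\
For $m\ge5$, our bounds need not agree when $\mu_+>1$ and $a$ is bounded away from $m/2$. The formulas for $\mu_-$ and $\nu$ differ essentially by rounding. We do not know whether this rounding is intrinsic.

\vskip1ex\noindent{\it(ii)} Do very many rounds help?\\
Beyond $c_2\ln n$ rounds, we exclude even covers only up to size of order $\ln n/\ln\ln n$. This rules out polynomials of bounded degree, but it is weaker than the polynomial size obtained in Theorem~\ref{thm_lower}(a).

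\vskip1ex\noindent{\it(iii)} What happens in practice?\\
Our results are asymptotic, and the bias in a pool can decay with the depth of the plan. We have not studied a growing number of classes, or geometric weights, which are not independent.

\appendix
\section{Proofs of Technical Lemmas and Corollaries}

\subsection{Proof of Proposition~\ref{prop_info}}

Fix the internal randomness of the sampler and the estimator. The choices of the sampler are then functions of the past observations, so the posterior of $\sigma$ is proportional to $\prod_{e\in G}(1+\frac12y_e\sigma_e)$. W.h.p. $|G|\le2hn$, and then at least $n/2$ vertices have degree at most $4mh$ in $G$.

Flipping the sign of such a vertex changes the posterior by a factor of at most $3^{4mh}$. So each of its two values has posterior probability at least $q=3^{-4mh}/2$, given any collection of other signs. Expose these vertices one at a time. The number of agreements and the number of disagreements with any given estimate both dominate a $\mathrm{Bin}(\lceil n/2\rceil,q)$ variable. For small $c_1$ we have $nq\to\infty$, so both numbers are at least $nq/4$ w.h.p. \qed

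\subsection{Proof of Lemma~\ref{lem_plans}}

We write a stage as $(j_v,\kappa_v)$.

\emph{One stage.} Take $\tau\in(2a/m,1)$ and a stage $(m,\kappa)$ with $\tau m/2<\kappa<\tau m-a$. This is a plan, and its cost can be made arbitrarily close to $a$.

\emph{A path.} Take $\tau\in(2a/m,1)$ and $0<\eta<\min\{\tau m/2-a,\tau/4\}$. Let $L$ be the first odd integer with $L\eta>\tau(m-r)/2$. Use a path of stages $1,\dots,L$, with stage $1$ as the leaf, where stage $l$ is
\[
\big(r,\ \tau(r-m/2)+l\eta\big)\ \text{ for odd }l,\qquad (m-r,\ l\eta)\ \text{ for even }l.
\]
The first condition in~\eqref{eq_plan} is clear. The second holds because $\kappa_l\le\tau j_l/2+2\eta<\tau j_l$. The third holds at every stage with slack $\tau m/2-a-\eta$. The top stage has arity $r\ge2$ and exponent greater than $\tau r/2$. The cost is at most $\tau r/2+2\eta$, which can be made arbitrarily close to $ar/m$.

\emph{A tree.} It remains to treat $\mu\ge1$ with $\mu>\nu$, so that $a\le(m-2)/3$. We may assume $m\ge5$, since otherwise a path has cost below $1$. Put $b_0=\max\{2,\lfloor a\rfloor+1\}$, so that $a<b_0\le m/2$. Put $t_b=\lfloor(m+1)/b\rfloor-1$. The inequalities
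\begin{equation}
b_0\tau>a,\qquad \kappa<\tau(b-1)-a+t_b\kappa\quad(3\le b\le a+1)
\label{eq_descent}
\end{equation}
hold at $(\tau,\kappa)=(1,\mu)$. By continuity they hold for some $\tau<1$ and $\kappa$ with $\tau<\kappa<\mu$.

Consider paths of stages of arity $b_0$ whose exponents start below $b_0\tau-a$ and increase by less than this amount. They satisfy~\eqref{eq_plan} and can reach any exponent below $b_0\tau$. If $\kappa>b_0\tau/2$, stop at an exponent between $b_0\tau/2$ and $\min\{\kappa,b_0\tau\}$, and we are done. Otherwise, stop at $(b_0,\kappa)$.

Suppose the current tree ends in $(b,\kappa)$ with $\kappa\le b\tau/2$. Then $b\ge3$, because $\kappa>\tau$. Hence $b\le a+1$ and $\kappa<(b-1)\tau$. Make $t_b$ copies of the tree the children of a new stage $(b-1,\kappa)$. This stage satisfies~\eqref{eq_plan}, by~\eqref{eq_descent} and $t_bb+b-1\le m$. Repeat until $\kappa>b\tau/2$, which happens at the latest for $b=2$. The cost is $\kappa<\mu$.

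In all three constructions $\tau m/2>a$, so $(m-1)\tau>a$. \qed

\subsection{Proof of Lemma~\ref{lem_pools}}

Step~1 uses $O(s\ln n)=o(n)$ vertices. By Hoeffding's inequality for sampling without replacement, w.h.p. every block has class proportions $\pi+o(1)$. Condition on such blocks and on the anchors.

An edge of stage $v$ meets only blocks of $v$ and of its children, and it meets a block of $v$ other than $S$. So different stages and repetitions use different edges. Within a stage, different pairs $(x,y)$ give different edges. This proves the independence in (a).

Assume (b) for the children of $v$. The pair $(x,y)$ is selected and accepted with probability $p_v\alpha\Bb(\psi_x,\psi_{z_v},\psi_y)$. By~\eqref{eq_F}, the sum of these probabilities over $x$ is
\[
q_y=n^{\kappa_v}s^{-j_v}(F_v(\psi_y)+o(1)).
\]
The probability of $\{y\in P_v\}$ lies between $q_y-q_y^2$ and $q_y$. Since $\kappa_v<\tau j_v$, we have $q_y=o(1)$, and (a) follows.

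The set $\Yc_v$ has $s^{j_v}(\pi(\cb)+o(1))$ tuples of pattern $\cb$. By Bernstein's inequality, the number of them in $P_v$ is within $n^{2\kappa_v/3}$ of its mean, except with probability $\exp(-\Omega(n^{\kappa_v/3}))$. A union bound over the $O(\ln n)$ stages and repetitions proves (b).

If (b) holds for the children of $v$, the conditional expected number of evaluations at $v$ is at most $(1+o(1))n^{\kappa_v}/\alpha$. Markov's inequality gives (c), since $Jn^{\kappa_v}=o(n^\mu)$. \qed

\subsection{Proof of Lemma~\ref{lem_span}}

Clearly $F_v\in\Wc_{j_v}$. For the converse we use induction, and the claim is immediate at a leaf. The right side of~\eqref{eq_F} is multilinear in the functions $F_{v'}$, and different subtrees have different anchors. Hence the span of the $F_v$ contains this right side for every $\psi_{z_v}$ and all choices of $F_{v'}\in\Wc_{j_{v'}}$.

By symmetry of $\Bb$, the right side vanishes if some $F_{v'}$ is orthogonal to $\Wc_{j_{v'}}$ in the inner product weighted by $\pi$. So the span contains it for arbitrary functions $F_{v'}$. Taking these to be point masses gives every $\Bb(\xb,\cdot)$.

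If rows $c$ and $c'$ of $\Gamma$ agree, then
\[
0=\Gamma(c,c)-2\Gamma(c,c')+\Gamma(c',c')=\E\sum_\cb\pi(\cb)\big(F(c,\cb)-F(c',\cb)\big)^2 .
\]
Every labelling of the anchors has positive probability. Thus $f(c,\cdot)=f(c',\cdot)$ for all $f\in\Wc_j$, which means that slices $c$ and $c'$ of $\Bb$ agree. \qed

\subsection{Proof of Lemma~\ref{lem_gram}}

Put $p=n^\kappa/s^j$, so that $\Delta=p^2s^j$. Since $\kappa>\tau j/2$, the quantity $\Delta$ grows as a positive power of $n$. Since $j\ge2$, we have $sp\le\sqrt\Delta$. Condition on the blocks, the anchors and the pools below the top. By Lemma~\ref{lem_pools}, w.h.p. the entries of the $Js^{j-1}$ columns are independent, with means at most $2p$. For $i\ne i'$,
\[
s\,\E W_{ii'}=\frac1J\sum_{l=1}^J\sum_\cb\pi(\cb)F^{(l)}(\psi_i,\cb)F^{(l)}(\psi_{i'},\cb)+o(1),
\]
where $F^{(l)}$ is the top function of repetition $l$. The anchor labels of any two repetitions converge jointly to independent labels with law $\pi$. By Chebyshev's inequality, the right side is $\Gamma(\psi_i,\psi_{i'})+o(1)$ w.h.p. The diagonal of $\overline W$ is $O(1/s)$, so $\|\E W-\overline W\|_2=o(1)$.

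For independent centred symmetric $s\times s$ matrices $A_l$, \citet[Theorem~I]{Tro16} gives
\[
\Big(\E\big\|\textstyle\sum_lA_l\big\|_2^2\Big)^{1/2}\le C\Big(\ln s\,\big\|\sum_l\E A_l^2\big\|_2\Big)^{1/2}+C\ln s\,\Big(\E\max_l\|A_l\|_2^2\Big)^{1/2}.
\]
We apply this to the centred versions of $R_\phi=\phi\phi^T-\mathrm{diag}(\phi)$. Let $|\phi|$ be the number of ones in $\phi$. Then $\|R_\phi\|_2\le|\phi|$ and $\E|\phi|\le2\sqrt\Delta$, so the expected maximum above is $O(\Delta)$ by the Chernoff bound.

Row $i$ of the non-negative matrix $R_\phi^2$ sums to $\phi_i(|\phi|-1)^2$, whose mean is at most $2p(2sp+4s^2p^2)$. Centring only decreases the second moment in the semidefinite order. Hence
\[
\big\|\textstyle\sum_l\E A_l^2\big\|_2\le 4J\Delta(1+2sp)=O(J\Delta^{3/2}).
\]
Dividing by $J\Delta$ gives $\E\|W-\E W\|_2=O(\Delta^{-1/4}\ln n)=o(1)$. \qed

\subsection{Proof of Lemma~\ref{lem_kmeans}}

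The centres $\theta_c$ have average cost $o(1)$, and hence so does the computed set $\Theta$ of centres. Average the inequality
\[
\mathrm{dist}(\theta_c,\Theta)^2\le2\|x_i-\theta_c\|_2^2+2\,\mathrm{dist}(x_i,\Theta)^2
\]
over class $c$. This shows that each $\theta_c$ has a computed centre within $o(1)$. These $k$ centres are distinct, so they exhaust $\Theta$. A point within $\zeta/3$ of $\theta_c$ is nearest to the centre matched with $\theta_c$. \qed

\subsection{Proof of Corollary~\ref{cor_hard}}

For (i), we use the construction of \citet{Gri01} and \citet{Sch08}. Let $d=\lfloor\sqrt D/3\rfloor$. Call a set $T$ with $|T|\le d$ \emph{derivable} if $T=\partial C$ for some $C\subseteq G$ with $|C|\le D$. By~\eqref{eq_expand}, such a $C$ has $|C|\le D/3$. It is unique, since two of them would differ by an even cover of size at most $D$. Put $\Et\sigma_T=y_C$ if $T$ is derivable, and $\Et\sigma_T=0$ otherwise.

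For sets of size at most $d/2$, write $T\sim T'$ if $T\oplus T'$ is derivable. This is an equivalence relation, because the sum of two edge sets of size at most $D/3$ has size at most $D$. If $T_0$ represents the class of $T$ and $T'$, uniqueness gives
\[
\Et\sigma_{T\oplus T'}=\Et\sigma_{T\oplus T_0}\cdot\Et\sigma_{T'\oplus T_0}.
\]
So the moment matrix is block diagonal, with positive semidefinite blocks of rank one, and $\Et$ is feasible. It is optimal because $\Et y_e\sigma_e=1$ for every $e\in G$. At most $2n$ pairs are derivable.

For (ii), the set $G$ is independent of $\sigma$ and of the noise in the signs. Hence $\E[y_C\sigma_T\mid G]$ equals $2^{-|C|}$ if $\partial C=T$, and is zero otherwise. Take $T=\emptyset$ and $T=\{i,i'\}$. \qed

\subsection{Proof of Corollary~\ref{cor_compare}}

The term of index $b$ in $\mu_-$ equals $b(a+1-b)/(m+2-2b)$. It is less than $b/2$ and tends to $b/2$ as $a\to m/2$. For $a$ near $m/2$, the largest admissible $b$ is $r$, and $\mu_+=ar/m$. This gives (i).

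For (ii), suppose first that $a+1\le m/4$, so that $\nu$ is finite. Put $x=(m+2)/b\ge m/(a+1)\ge4$. Since $\lfloor(m+1)/b\rfloor\ge x-1$, the terms of index $b$ in $\nu$ and $\mu_-$ differ by a factor of at most
\[
\frac{x-2}{x-3}\le1+\frac4x\le1+\frac{4(a+1)}m.
\]
If $a+1>m/4$, the choices $b=1$ and $b=\lfloor a/2\rfloor+1$ give
\[
\mu_-\ge\max\Big\{\frac am,\frac{a^2}{4m}\Big\}\ge\frac{a(a+1)}{5m}\ge\frac a{20},
\]
while $\mu_+\le2a/3$. This proves (ii).

For (iii), the denominators $m+2-2b$ equal $(1+o(1))m$, and the maximum of $b(a+1-b)$ is $(1+o(1))a^2/4$. This gives the claim for $\mu_-$. The comparison above, together with $\nu\ge\mu_-$, gives it for $\nu$. Finally, $\mu_+=\nu$ in this regime. \qed

\subsection{Proof of Lemma~\ref{lem_round}}

Let $Q$ be the set of new edges chosen in the round. Given the past, they are active independently with probability $\alpha$, and $\alpha|Q|\le n^\mu$. Define
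\[
f_t(T,j)=\alpha^t\,\#\big\{(C,e_1,\dots,e_t):\ C\subseteq G,\ |C|\le D,\ e_l\in Q,\ |T\oplus\partial C\oplus e_1\oplus\dots\oplus e_t|=j\big\}.
\]
Then $\E X_{j,t}\le f_t(\emptyset,j)$, and $X_{j,t}=0$ unless $t\le D$ and $j\le mD$. It is therefore enough to prove that $f_t(T,j)\le n^{-\varepsilon t}\Lambda^j$ for every $T$ whenever $j+mt\le2mD$. For $t=0$ this is thinness.

For $t\ge1$, let $R=T\oplus\partial C\oplus e_1\oplus\dots\oplus e_{t-1}$. Split the count according to $u=|e_t\setminus R|$, and note that $|R|=j+m-2u$.

If $u<b$, choose $e_t$ last. Given $R$, it has at most $(2mD)^mn^u$ choices. These tuples contribute at most
\[
(2mD)^m\alpha n^u\,f_{t-1}(T,j+m-2u).
\]
If $u\ge b$, choose $e_t$ and the subset $O=e_t\cap R$ first. Since $|R\oplus O|=j-u$, the rest of the tuple is counted by $f_{t-1}(T\oplus O,j-u)$. These tuples contribute at most
\[
2^mn^\mu\max_{T'}f_{t-1}(T',j-u).
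\]
The induction hypothesis applies in both cases, and terms with a negative second argument vanish. By~\eqref{eq_two},
\[
f_t(T,j)\le(m+1)(2mD)^m\,n^{-2\varepsilon}\,n^{-\varepsilon(t-1)}\Lambda^j\le n^{-\varepsilon t}\Lambda^j
\]
for large $n$, because $D^m\le n^{\varepsilon/2}$.

For a first round, let $\chi$ be uniform on $\{\pm1\}^n$, and put $f=\sum_{e\in Q}\chi_e$ and $g=\sum_{|R|=j}\chi_R$. Then $\E[gf^t]$ counts the $t$-tuples in $Q$ whose sum has size $j$. The hypercontractive inequality states that $\|f\|_{L^q}\le(q-1)^{m/2}\|f\|_{L^2}$ for $q\ge2$ and $f$ of degree $m$ \citep[Theorem~9.21]{OD14}. Hence
\[
\E X_{j,t}\le\alpha^t\|g\|_{L^2}\|f\|_{L^{2t}}^t\le n^{j/2}\Big((2t)^{m/2}\alpha\sqrt{|Q|}\Big)^t .
\]
Here $\alpha\sqrt{|Q|}\le n^{(\mu-a)/2}=n^{-2\varepsilon}$, and $(2t)^{m/2}\le n^\varepsilon$ for $t\le D_0$. \qed

\subsection{Proof of Lemma~\ref{lem_double}}

Let $\mathcal R(T,j)$ be the family of $j$-sets of the form $T\oplus\partial C$, where $C\subseteq G'$ and $|C|\le D/2$. Distinct such $C$ have distinct boundaries, since there is no even cover of size at most $D$. So it suffices to show that $K=|\mathcal R(T,j)|\le(4\Lambda)^j$ for all $T$. We use induction on $j$, and the case $j=0$ is trivial.

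Count the ordered pairs of distinct $R,R'\in\mathcal R(T,j)$ according to $i=|R\setminus R'|\ge1$. The set $R\oplus R'$ has size $2i$ and is the boundary of at most $D$ edges, so it has at most $2\Lambda^{2i}$ choices. It splits into $A=R\setminus R'$ and $R'\setminus R$ in $\binom{2i}i\le4^i/2$ ways. Finally, $R\cap R'=R\oplus A$ belongs to $\mathcal R(T\oplus A,j-i)$. Therefore
\[
K(K-1)\le\sum_{i=1}^j(4\Lambda^2)^i(4\Lambda)^{j-i}\le2(2\Lambda)^{2j},
\]
and $K\le1+\sqrt2\,(2\Lambda)^j\le(4\Lambda)^j$. \qed

\subsection{Proof of Lemma~\ref{lem_full}}

Let $e_1,e_2,\dots$ be the distinct evaluated edges in order, and let $\xi_l$ indicate that $e_l$ is active. W.h.p. $|G|\le2n^\mu$. Put $\lambda=(\ln n)^4$, and let $K_t(T,j)$ count the sets $C\subseteq G$ with $|C|=t$ and $|T\oplus\partial C|=j$. We prove by induction on $t\le D$ that
\[
K_t(T,j)\le\lambda^t\Lambda^j\qquad\text{whenever }|T|\le m(D-t).
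\]
The case $t=0$ is clear, and only $j\le mD$ matters.

Fix $t\ge1$, $T$, $j$ and $0\le u\le m$. Let $U_l$ count the sets $C'$ of $t-1$ active edges found before time $l$ for which $R=T\oplus\partial C'$ satisfies $|e_l\setminus R|=u$ and $|R|=j+m-2u$. Classifying $C$ by its last edge shows that $K_t(T,j)$ is the sum over $u$ of $\sum_l\xi_lU_l$.

Put $L=2^m\lambda^{t-1}\Lambda^j$ and $x_l=\min\{U_l/L,1\}$. The variable $x_l$ is determined before $\xi_l$ is seen, and $e^x-1\le2x$ on $[0,1]$. Thus $\exp\big(\sum_l(\xi_l-2\alpha)x_l\big)$ has mean at most one. There are $\exp(O((\ln n)^2))$ choices of $(t,T,j,u)$. So, w.h.p., all of them satisfy
\begin{equation}
\sum_l\xi_lx_l\le2\alpha\sum_lx_l+(\ln n)^3 .
\label{eq_super}
\end{equation}

Assume the claim for $t-1$. The two counts in the proof of Lemma~\ref{lem_round} give
\[
U_l\le2^m\lambda^{t-1}\Lambda^{j-u}\le L,\qquad
\sum_lU_l\le(mD)^mn^u\lambda^{t-1}\Lambda^{j+m-2u}.
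\]
If $u\ge b$, the first bound and~\eqref{eq_two} give $\sum_l\xi_lU_l\le|G|\Lambda^{-u}L\le L$. If $u<b$, the second bound and~\eqref{eq_two} give $\alpha\sum_lx_l\le1$. Then $\sum_l\xi_lU_l\le(2+(\ln n)^3)L$ by~\eqref{eq_super}. Summing over $u$ gives $K_t(T,j)\le\lambda^t\Lambda^j$ for large $n$. \qed

\end{document}
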